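\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]

\begin{document}
\sloppy

\title{A Short Proof of the Error Bound for Top Feasible-Arm Subset Identification with Limited Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Chang's finite-time bound on the probability that the algorithm ``constrained successive accept or reject (CSAR)'' fails to find the top feasible arms of a constrained multi-armed bandit. The proof consists of one counting argument and one union bound, and it never estimates the empirical gaps that the algorithm computes. It also multiplies the exponent in the bound by four.
\end{abstract}

\section{Introduction}

We consider a bandit with a finite set of arms, in which every play returns a random reward and a random cost. An arm is feasible when its mean cost does not exceed a given threshold. The task is to find, within a budget of $H$ plays, the $m$ feasible arms of largest mean reward. Chang~\cite{chang} adapted the algorithm ``successive accepts and rejects (SAR)'' of Bubeck \emph{et al.}~\cite{bubeck} to this task. The main result of that paper, Theorem~3.1, bounds the error probability of the resulting algorithm, CSAR, by a quantity that decays exponentially in $H$.

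Our aim is a simpler proof of that theorem, for the same algorithm and under the same hypotheses. The starting point is that the bound involves only the \emph{smallest} reward gap and the \emph{smallest} cost gap. We can therefore afford to require that every sample mean fall on the correct side of a fixed threshold. When this happens, the desired arms head the empirical ranking at every phase, and a count shows that CSAR accepts exactly these arms. The separate arguments for acceptance and for rejection, which make up most of the proof in~\cite{chang}, are not needed (see subsection~\ref{sar}).

The tools are standard. One-sided deviation bounds at half the gap, combined by a union bound, form the classical analysis of uniform sampling by Even-Dar \emph{et al.}~\cite{evendar} and by Kalyanakrishnan and Stone~\cite{kalyan10}. The midpoint of the $m$th and $(m+1)$st means serves as a threshold in the analysis of the algorithm LUCB by Kalyanakrishnan \emph{et al.}~\cite{kalyan12}. Induction over error-free phases is already used in~\cite{bubeck} and~\cite{chang}. What we add is the observation that the analysis of uniform sampling applies to the adaptive algorithm CSAR through a single property of its deactivation rule, stated in~(\ref{rule}) below.

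Feasibility constraints have also been studied for the top arms with fixed confidence~\cite{katz}, and for a single best arm with a fixed budget (see, e.g.,~\cite{faizal}~\cite{bian}~\cite{mukherjee}). Those works analyze other algorithms. We know of no proof of the bound for CSAR besides the original one.

\section{Top Feasible-Arm Subset Identification: Problem and Algorithm}

\subsection{Preliminaries}

The model is that of~\cite{chang}. We are given a finite set $A$ of at least two arms, an integer $m\in\{1,\dots,|A|\}$, a threshold $\tau>0$, and a budget $H$. Each arm $a$ has an unknown reward distribution with mean $\mu(a)$ and an unknown cost distribution with mean $C(a)$, both supported on $[0,1]$. A play of $a$ returns one sample from each, independently of the past. Throughout, the reward means are pairwise distinct and no cost mean equals $\tau$.

Let $A_f=\{a\in A \mid C(a)\leq\tau\}$, and let $\mu_{(1)}>\mu_{(2)}>\cdots$ be the reward means of the arms in $A_f$. The correct output is the set $A^*$ of the $\min\{m,|A_f|\}$ feasible arms of largest mean reward. In particular, $A^*=A_f$ when $m\geq|A_f|$, and this set may be empty.

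The cost gap of an arm is $\Delta_c(a)=|C(a)-\tau|$. When $m<|A_f|$, its reward gap $\Delta(a)$ is $\mu(a)-\mu_{(m+1)}$ for $a\in A^*$ and $\mu_{(m)}-\mu(a)$ for $a\in A_f\setminus A^*$; an infeasible arm is assigned the least of these values. Put
\[
\gamma=\min_{a\in A}\Delta_c(a),\qquad
\delta=\min_{a\in A}\Delta(a)=\mu_{(m)}-\mu_{(m+1)},\qquad
\Delta_{\min}=\min\Bigl\{\frac{\gamma^2}{2},\frac{\delta^2}{8}\Bigr\}.
\]
When $m\geq|A_f|$, the reward gaps are left undefined in~\cite{chang}. We then take $\Delta_{\min}=\gamma^2/2$, which gives the strongest reading of the theorem.

\subsection{Successive Accept or Reject: Earlier Analyses}
\label{sar}

The analysis of SAR in~\cite{bubeck} allows the sample means at phase $k$ an error of one quarter of the $k$th largest reward gap. With errors of this size, a desired arm may be ranked below an undesired one. To exclude a wrong decision, one must then bound several empirical order statistics and compare the empirical gaps at the two ends of the ranking. For SAR this effort yields a bound that depends on all of the gaps, a result that we do not reprove here. The same induction is reused in~\cite{shah}.

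The proof in~\cite{chang} carries this method over to CSAR, with a tolerance of one quarter of the largest gap among the active empirically feasible arms. Its last step, however, replaces that gap by the smallest one, $\delta$. The wide tolerance thus contributes nothing to the final bound, and we work with $\delta$ from the start.

\subsection{Constrained Successive Accept or Reject}

CSAR runs in phases $k=1,2,\dots$, according to integers $0=n_0<n_1\leq\cdots\leq n_{|A|}$ fixed in advance. It keeps a set $A^k$ of active arms, a set $T$ of accepted arms, and a counter $m_k$. Let $\hat{\mu}^k(a)$ and $\hat{C}^k(a)$ be the averages of the first $n_k$ rewards and the first $n_k$ costs of the arm $a$, and let
\[
A_f^k=\{a\in A^k \mid \hat{C}^k(a)\leq\tau\}.
\]
List the arms of $A_f^k$ in non-increasing order of $\hat{\mu}^k$, ordering equal values in any way. The \emph{rank} of an arm is its position in this list, and $\hat{\mu}^k_{(i)}$ is the value at rank $i$. When $|A_f^k|>m_k$, the empirical gap of $a\in A_f^k$ is
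\begin{equation}
\label{gap}
\hat{\Delta}^k(a)=
\begin{cases}
\hat{\mu}^k(a)-\hat{\mu}^k_{(m_k+1)} & \text{if $a$ has rank at most $m_k$},\\
\hat{\mu}^k_{(m_k)}-\hat{\mu}^k(a) & \text{otherwise}.
\end{cases}
\end{equation}
We restate the algorithm in this notation. The tie-breaking rule in step 2.2 is the one prescribed in~\cite[Sections II-B and II-C]{chang}.

\medskip
\noindent\textbf{Constrained Successive Accept or Reject (CSAR)~\cite{chang}}
\begin{itemize}
\item[1.] \textbf{Initialization:} $T=\emptyset$, $A^1=A$, $m_1=m$, $k=1$.
\item[2.] \textbf{Loop while $k\leq|A|$ and $m_k\geq1$}
\begin{itemize}
\item[2.1] Play every active arm $n_k-n_{k-1}$ more times, and form and rank $A_f^k$.
\item[2.2] \textbf{Deactivation:} Put $A^{k+1}=A^k\setminus\{d_k\}$, where $d_k$ is
\[
\begin{cases}
\text{the first arm in the list that maximizes } \hat{\Delta}^k & \text{if } |A_f^k|>m_k,\\
\text{the arm of rank one} & \text{if } 1\leq|A_f^k|\leq m_k,\\
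\text{an arbitrary active arm} & \text{if } A_f^k=\emptyset.
\end{cases}
\]
\item[2.3] \textbf{Accept or Reject:} If $A_f^k\neq\emptyset$ and $d_k$ has rank one, accept $d_k$ by adding it to $T$. Otherwise reject it.
\item[2.4] Put $m_{k+1}=m_k-1$ if $d_k$ was accepted or $A_f^k=\emptyset$, and $m_{k+1}=m_k$ otherwise. Increase $k$ by one.
\end{itemize}
\item[3.] \textbf{Output:} $T$.
\end{itemize}

\section{Performance Analysis}

We take $H>|A|$, since otherwise the bound of~\cite{chang} exceeds one. The allocation used there, modeled on~\cite{audibert} and~\cite{bubeck}, is
\[
n_k=\left\lceil\frac{H-|A|}{(|A|+1-k)\,\mathcal{H}_{|A|}}\right\rceil,\qquad k=1,\dots,|A|,
\]
where $\mathcal{H}_{|A|}=\sum_{i=1}^{|A|}1/i\leq\ln|A|+1$. It respects the budget, because the number of plays is at most $\sum_k n_k\leq(H-|A|)+|A|$. Beyond this, we need only that
\begin{equation}
\label{alloc}
n_k\geq n_1\geq\frac{H-|A|}{|A|(\ln|A|+1)}.
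\end{equation}

The one outside result that we use is Hoeffding's inequality~\cite{hoeff}: if $Z$ is the average of $n$ independent random variables with values in $[0,1]$ and $\epsilon>0$, then each of $\Pr(Z\geq E[Z]+\epsilon)$ and $\Pr(Z\leq E[Z]-\epsilon)$ is at most $\exp(-2n\epsilon^2)$.

The following statement contains Theorem~3.1 of~\cite{chang}, which asserts the last bound with $1$ in place of the factor $4$.

\begin{thm}
\label{thm:main}
Suppose that the reward means are pairwise distinct and that no cost mean equals $\tau$. Then for every $m\in\{1,\dots,|A|\}$, the output of CSAR satisfies
\[
\Pr(T\neq A^*)\leq 2|A|^2\exp(-4n_1\Delta_{\min})
\leq 2|A|^2\exp\biggl(-\frac{4(H-|A|)\Delta_{\min}}{|A|(\ln|A|+1)}\biggr).
\]
\end{thm}
\medskip

\begin{IEEEproof}
As is customary (see, e.g.,~\cite[Section 4.6]{lattimore}), draw $n_{|A|}$ rewards and costs for every arm in advance, and let the $j$th play of an arm reveal its $j$th pair. This does not change the law of the run. It makes $\hat{\mu}^k(a)$ and $\hat{C}^k(a)$ averages of $n_k$ independent samples for all $a$ and $k$, whether or not $a$ is still active.

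Let $\xi$ be the event that for all $k=1,\dots,|A|$,
\begin{align}
\hat{C}^k(a)&\leq\tau \ \text{ for } a\in A_f, & \hat{C}^k(a)&>\tau \ \text{ for } a\in A\setminus A_f, \label{cost}\\
\hat{\mu}^k(a)&>\theta \ \text{ for } a\in A^*, & \hat{\mu}^k(a)&<\theta \ \text{ for } a\in A_f\setminus A^*, \label{reward}
\end{align}
where $\theta=(\mu_{(m)}+\mu_{(m+1)})/2$. Condition~(\ref{reward}) is omitted when $m\geq|A_f|$.

\medskip
\noindent\textbf{The deactivation rule:} At any phase with $A_f^k\neq\emptyset$, whatever the samples are,
\begin{equation}
\label{rule}
d_k \text{ is accepted if and only if its rank is at most } m_k.
\end{equation}
Indeed, it suffices to see that $d_k$ never has a rank in $\{2,\dots,m_k\}$. If $|A_f^k|\leq m_k$, its rank is one by definition. Otherwise, by~(\ref{gap}), the arm of rank one has an empirical gap at least as large as those at ranks $2,\dots,m_k$, and it wins ties.

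\medskip
\noindent\textbf{Correctness on $\xi$:} By~(\ref{cost}), $A_f^k=A_f\cap A^k$ at every phase. We show by induction on $k$ that $d_k$ is accepted if and only if $d_k\in A^*$.

If $A_f\cap A^k=\emptyset$, then $d_k$ is infeasible and is rejected, as required. Otherwise, $A_f^j\neq\emptyset$ at all earlier phases $j$, so the counter has dropped only at acceptances. By the induction hypothesis, the arms accepted so far are those of $A^*\setminus A^k$. Hence
\begin{equation}
\label{count}
m_k=|A^*\cap A^k|+(m-|A^*|).
\end{equation}
It follows that the arms of rank at most $m_k$ are exactly those of $A^*\cap A^k$. For if $m<|A_f|$, this set has $m_k$ elements by~(\ref{count}), and it heads the list by~(\ref{reward}). If $m\geq|A_f|$, it is the whole list, and it has at most $m_k$ elements by~(\ref{count}). Now~(\ref{rule}) completes the induction.

As long as $A^*\cap A^k\neq\emptyset$, the same count~(\ref{count}) gives $m_k\geq1$, and $A^k\neq\emptyset$ gives $k\leq|A|$, so the loop continues. Every arm of $A^*$ is therefore deactivated at some phase, and $T=A^*$.

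\medskip
\noindent\textbf{Probability bound:} The event $\xi$ is defined by at most $2|A|^2$ inequalities. Each fails only if an average of $n_k\geq n_1$ samples deviates from its mean, in one specified direction, by at least $\gamma$ in the case of~(\ref{cost}) or $\delta/2$ in the case of~(\ref{reward}). Both margins are at least $\sqrt{2\Delta_{\min}}$. By Hoeffding's inequality and the union bound,
\[
\Pr(T\neq A^*)\leq\Pr(\xi^c)\leq2|A|^2\exp(-4n_1\Delta_{\min}),
\]
and~(\ref{alloc}) gives the second inequality of the theorem.
\end{IEEEproof}

\medskip
We remark that the constant $4$ in $\exp(-4n_1\Delta_{\min})$ cannot be increased, so no finer argument can improve the exponent in this form. Let $m\geq2$ and $\tau=1/2$. Give one arm $b$ the constant reward $1$ and a Bernoulli cost with mean $1/2+\gamma$. Give the other arms distinct constant rewards and distinct constant costs, all in $[0,1/3]$. For small $\gamma>0$ we have $\Delta_{\min}=\gamma^2/2$.

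If $\hat{C}^1(b)\leq1/2$, then $b$ has rank one at the first phase. When empirical gaps are used, its gap is at least $2/3$ and all others are at most $1/3$. So CSAR accepts the infeasible arm $b$, and for even $n_1$,
\[
\Pr(T\neq A^*)\geq\binom{n_1}{n_1/2}\Bigl(\frac14-\gamma^2\Bigr)^{n_1/2}
\geq\frac{(1-8\Delta_{\min})^{n_1/2}}{n_1+1}.
\]
Given any $c>4$, choose $\gamma$ so small that $-\frac12\ln(1-8\Delta_{\min})<c\,\Delta_{\min}$. The right-hand side then exceeds $2|A|^2\exp(-c\,n_1\Delta_{\min})$ for all large even $n_1$.

\section{Concluding Remarks}

The proof of Theorem~\ref{thm:main} uses less than the model provides. Distinctness of the reward means enters only through $\mu_{(m)}>\mu_{(m+1)}$, and the reward and the cost of a single play may be dependent. The empirical gaps enter only through~(\ref{rule}). The bound therefore holds for any way of choosing $d_k$ from a nonempty $A_f^k$ that satisfies~(\ref{rule}). One example is the simpler rule, discussed and set aside in~\cite[Section II-C]{chang}, of always accepting the arm of rank one.

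The allocation enters only through $n_1$. Taking $n_k=\lfloor H/|A|\rfloor$ for all $k$, which is uniform sampling, gives the bound $2|A|^2\exp(-4\lfloor H/|A|\rfloor\Delta_{\min})$, with no logarithm. Thus a bound in terms of $\Delta_{\min}$ alone does not exhibit a benefit from sampling in phases. To show such a benefit in the constrained problem, one would need a bound that depends on the individual gaps, as that of~\cite{bubeck} does in the unconstrained one.

\begin{thebibliography}{99}

\bibitem{audibert}
J.-Y. Audibert, S. Bubeck, and R. Munos, ``Best arm identification in multi-armed bandits,'' in \emph{Proc. 23rd Conf. on Learning Theory}, 2010.

\bibitem{bian}
J. Bian and V. Y. F. Tan, ``Asymptotically optimal linear best feasible arm identification with fixed budget,'' in \emph{Proc. 41st Conf. on Uncertainty in Artificial Intelligence}, 2025, arXiv:2506.02386.

\bibitem{bubeck}
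S. Bubeck, T. Wang, and N. Viswanathan, ``Multiple identifications in multi-armed bandits,'' in \emph{Proc. 30th Int. Conf. on Machine Learning}, 2013, arXiv:1205.3181.

\bibitem{chang}
H. S. Chang, ``Top feasible-arm subset identification in constrained multi-armed bandit with limited budget,'' arXiv:2401.08845, 2024.

\bibitem{evendar}
E. Even-Dar, S. Mannor, and Y. Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Machine Learning Research}, vol. 7, pp. 1079--1105, 2006.

\bibitem{faizal}
F. Z. Faizal and J. Nair, ``Constrained pure exploration multi-armed bandits with a fixed budget,'' arXiv:2211.14768, 2022.

\bibitem{hoeff}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. American Statistical Association}, vol. 58, pp. 13--30, 1963.

\bibitem{kalyan10}
S. Kalyanakrishnan and P. Stone, ``Efficient selection of multiple bandit arms: theory and practice,'' in \emph{Proc. 27th Int. Conf. on Machine Learning}, 2010.

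\bibitem{kalyan12}
S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, ``PAC subset selection in stochastic multi-armed bandits,'' in \emph{Proc. 29th Int. Conf. on Machine Learning}, 2012, pp. 655--662.

\bibitem{katz}
J. Katz-Samuels and C. Scott, ``Top feasible arm identification,'' in \emph{Proc. 22nd Int. Conf. on Artificial Intelligence and Statistics}, 2019, pp. 1593--1601.

\bibitem{lattimore}
T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{mukherjee}
R. Mukherjee and S. Moharir, ``Fixed-budget constrained best arm identification in grouped bandits,'' arXiv:2603.04007, 2026.

\bibitem{shah}
S. Shahrampour and V. Tarokh, ``Nonlinear sequential accepts and rejects for identification of top arms in stochastic bandits,'' arXiv:1707.02649, 2017.

\end{thebibliography}

\end{document}
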